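# A Linear Kernel and a Nemhauser–Trotter Theorem for Convex Recoloring of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coloring of a tree is *convex* if each color class is connected. In the *minimum convex recoloring problem* the input is a partially or totally colored tree with non-negative vertex weights $w$. The task is to make the coloring convex by changing the colors of a vertex set of least weight. We denote this weight by $\mathrm{opt}(w)$.

In phylogenetics, $\mathrm{opt}(w)$ measures how badly a character fits an evolutionary tree. When the tree is large and the fit is good, one would like to isolate a small part of the data that accounts for the entire discrepancy. The smallest kernels previously published for this purpose are quadratic in the optimum.

We give a polynomial time algorithm that computes weights $0\le w'\le w$ with $\mathrm{opt}(w')=\mathrm{opt}(w)$ and total weight at most $6\cdot\mathrm{opt}(w)$. Every solution for $w'$ can be converted into a solution for $w$ of no greater cost. For integer weights and budget $k$, this yields a kernel with at most $12k$ vertices. The constant 6 in the weight bound cannot be replaced by a number below 4, and no such weight bound holds on graphs of treewidth two.

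## 1 Introduction

**Problem statement and motivation.** Let $T=(V,E)$ be a tree on $n$ vertices, and let $C$ assign colors from a set $\mathcal C$ to some or all of its vertices. A total coloring of $T$ is *convex* if the vertices of each color induce a connected subgraph. Each vertex $v$ has a weight $w(v)\ge0$, which is paid if $v$ is colored and loses its color. The *minimum convex recoloring problem* asks for a convex coloring of least cost. This cost is the *recoloring distance*, and we denote it by $\mathrm{opt}(w)$.

The problem is due to Moran and Snir [13]. In their application $T$ is a phylogenetic tree and the colors are the states of a character. Convexity means that each state arose only once, and the recoloring distance counts the observations that must be dismissed before the character agrees with the tree.

Suppose that a character on a huge tree has recoloring distance $k$. How many species must be examined in order to see that $k$ changes are necessary? How many species can be blamed by one optimal solution or another? Can these species be found without solving the problem? Distance one is always witnessed by at most four vertices, but for larger $k$ the witnesses may overlap in complicated ways. We show that $6k$ species suffice in the first two questions, and that suitable sets of this size can be found in polynomial time.

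**Previous Results.** Moran and Snir proved that the problem is NP-hard already for paths with unit weights [13], and gave a 3-approximation algorithm for trees [12]. Bar-Yehuda, Feldman, and Rawitz [4] improved the ratio to $2+\varepsilon$. They subtract weights, using the local ratio technique [3], until dynamic programming becomes efficient. They also solved the unit weight problem exactly in $O(n^2+nk2^k)$ time, where $k$ is the optimum.

A *kernel* is an equivalent instance, computed in polynomial time, whose size is bounded in terms of the budget $k$ alone. Bodlaender, Fellows, Langston, Ragan, Rosamond, and Weyer [6] obtained a kernel of size $O(k^2)$ for totally colored trees with unit weights. Bodlaender and Comas [5] extended the quadratic bound to non-negative integer weights. To our knowledge these are the smallest published kernels for trees. Reduction rules for leaf-colored trees appear in [2]. The problem is also a special case of 4-hitting set, for which the general method of [1] leaves $O(k^3)$ elements.

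Our model is the theorem of Nemhauser and Trotter [14]. It reduces weighted vertex cover, with no loss in the approximation ratio, to instances whose total weight is at most twice the optimum. We are not aware of an earlier statement of this kind for convex recoloring.

**Our Results.** For every partially colored tree and every non-negative weight function $w$ we compute a weight function $0\le w'\le w$ such that

$$\mathrm{opt}(w')=\mathrm{opt}(w)\qquad\text{and}\qquad \sum_{v\in V}w'(v)\le 6\cdot\mathrm{opt}(w).$$

Any solution for $w'$ can be converted in linear time into a solution for $w$ that costs no more, so all approximation ratios are preserved (Theorem 1). Unlike the reduction for vertex cover, ours only lowers weights and never forces a vertex into the solution. It takes $O(n^3)$ arithmetic operations in general, and $n^{1+o(1)}$ time for polynomially bounded integer weights.

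For integer weights we obtain a kernel with total weight at most $6k$ and at most $12k$ vertices. Totally colored trees with unit weights have a kernel of the same kind as the input, again with at most $12k$ vertices (Theorem 2). We also show that the vertices recolored by at least one optimal solution weigh at most $6\cdot\mathrm{opt}(w)$ in total, and we bound the coefficients of all nontrivial facets of the associated polyhedron. The best possible constant in the weight bound lies between 4 and 6. We do not determine it.

The algorithm uses the two ingredients of [4] in the opposite order: dynamic programming produces a reference solution, which tells us what weight to subtract. Two flows determine how much weight must remain. One is a maximum flow, analyzed by the cut argument that underlies the Nemhauser–Trotter theorem and weighted crown reductions [14, 8]. This flow handles a color that extends its reference subtree. However, a color may also move to a different part of the tree, and several colors may share the cost of cutting one reference subtree. We handle these possibilities with another flow, which ignores colors and moves toward the root.

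**Overview.** Section 2 introduces packings and centered packings, and Section 3 computes the reference solution. The two flows are described in Section 4 and the new weights in Section 5. In Section 6 we convert solutions back to the original weights. Section 7 derives the kernel and other consequences, and Section 8 gives lower bounds.

## 2 Preliminaries

In this section we restate the problem in terms of disjoint subtrees. We then define a restricted family of solutions over which we can optimize efficiently.

### 2.1 Packings and Covers

As in [4], we assume that an input vertex is uncolored exactly when its weight is zero. We also assume that every color is used. Let $V_c$ be the set of vertices of color $c$. For a function $h$ on $V$ and a set $U\subseteq V$ we write $h(U)=\sum_{u\in U}h(u)$ and $h_c(U)=h(U\cap V_c)$. We put $W_c=w(V_c)$.

A *subtree* is a connected, possibly empty, set of vertices. We root $T$ arbitrarily and let $T(v)$ consist of $v$ and its descendants. The *top* of a nonempty subtree is its vertex closest to the root.

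**Definition 1.** *A* packing *is a family $\mathcal S=(S_c)_{c\in\mathcal C}$ of pairwise disjoint subtrees. Its* cover *is the set $\bigcup_c(V_c\setminus S_c)$, and $\mathrm{cost}_w(\mathcal S)$ is the weight of its cover.*

The color classes of a convex coloring form a packing. Conversely, a packing can be grown one vertex at a time into a convex coloring without increasing its cost. Hence $\mathrm{opt}(w)$ is the least cost of a packing.

For nonempty $U\subseteq V$, let $T|U$ be obtained from the smallest subtree containing $U$ by suppressing the vertices of degree two that are not in $U$. All leaves of $T|U$ are in $U$, so it has fewer than $2|U|$ vertices.

**Observation 1.** *If the weights vanish outside $U$, then packings can be translated between $T$ and $T|U$ in linear time without changing their cost.*

Indeed, in one direction we intersect each subtree with the vertex set of $T|U$. In the other we replace edges by the paths they represent.

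### 2.2 Centered Packings

For each color $c$ we fix a *center* $r_c$. This is a weighted centroid, that is, a vertex such that each component $B$ of $T\setminus r_c$ has $w_c(B)\le W_c/2$. The components are the *branches* of $c$. Let $m_c\le W_c/2$ be the largest value of $w_c$ on a branch, or $0$ if there are no branches.

**Definition 2.** *A packing $\mathcal H=(H_c)_{c\in\mathcal C}$ is* centered *if $r_c\in H_c$ whenever $H_c\ne\emptyset$. Its* potential *is*

$$\Phi(\mathcal H)=\sum_{c:\,H_c=\emptyset}W_c+2\sum_{c:\,H_c\neq\emptyset}w(V_c\setminus H_c).$$

**Lemma 1.** *Some centered packing has potential at most $2\cdot\mathrm{opt}(w)$.*

*Proof.* Take an optimal packing and replace by $\emptyset$ each subtree $S_c$ that misses $r_c$. Such a subtree has $w_c(S_c)\le W_c/2$, so $W_c\le 2w(V_c\setminus S_c)$. Thus every color contributes at most twice its original cost to the potential. ■

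## 3 Dynamic Programming for Centered Packings

In this section we find the centers and a centered packing of minimum potential in $O(n\log n)$ time.

The *skeleton* of $c$ consists of $V_c$ and the lowest common ancestors of pairs of vertices in $V_c$. The parent of a skeleton node is its nearest proper ancestor in the skeleton. The skeletons have $O(n)$ nodes altogether. They are built in $O(n\log n)$ time by sorting each $V_c$ in preorder and taking the lowest common ancestors of consecutive vertices.

Different children of a skeleton node $v$ lie in different components of $T\setminus v$. Therefore the deepest skeleton node $v$ with $w_c(T(v))>W_c/2$ is a center, and we take it as $r_c$. The partition of $V_c\setminus\{r_c\}$ into branches can be read off the skeleton.

Two subtrees that contain $r_c$ intersect. Hence, in a centered packing, disjointness alone ensures that no color is used twice. We are left with a maximum weight family of disjoint subtrees, for which we use the recurrence behind Frank's algorithm for chordal graphs [10].

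**Lemma 2.** *A centered packing of minimum potential can be found in $O(n\log n)$ time.*

*Proof.* Give a subtree $S\ni r_c$ of color $c$ the profit $2w_c(S)-W_c$. The potential equals $w(V)$ minus the total profit, so we maximize profit.

A *piece* of color $c$ is obtained from a nonempty connected part of its skeleton by replacing skeleton edges with paths of $T$. The smallest subtree containing $r_c$ and $S\cap V_c$ is a piece with the same profit as $S$. Hence it suffices to pack pieces that contain their centers.

Let $F(v)$ be the largest profit of such a packing inside $T(v)$. Let $y(v)$ be $F(v)$ minus the sum of $F$ over the children of $v$, so that $F(v)=y(T(v))$. If a piece $S$ with top $v$ is used, the best profit from the rest of $T(v)$ is $y(T(v)\setminus S)$.

For a node $v$ in the skeleton of $c$, let $A_c(v)$ be the maximum of $2w_c(S)-y(S\setminus\{v\})$ over pieces $S$ of color $c$ with top $v$, where $S$ must contain $r_c$ if $r_c\in T(v)$. Then

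$$y(v)=\max\Big\{0,\ \max_c\,\big(A_c(v)-W_c\big)\Big\},$$

where $c$ ranges over the colors whose skeleton contains $v$ and whose center is in $T(v)$.

The value $A_c(v)$ is $2w_c(\{v\})$ plus one term for each skeleton child $z$ of $v$. This term is $A_c(z)$ minus the sum of $y$ on the path from $z$ to $v$, with $v$ excluded. If $r_c\notin T(z)$, a negative term is replaced by zero.

We evaluate these formulas bottom-up. This requires $O(n)$ path sums, and each takes $O(\log n)$ time using a prefix sum structure on an Euler tour of $T$. The packing is recovered by following the maximizing choices from the root. ■

## 4 Tolls

In this section we assign a *toll* to each vertex. Roughly, the toll is the amount that the new weights will charge another color for occupying that vertex.

Fix a centered packing $\mathcal H$ of minimum potential. A color is *placed* if $H_c\neq\emptyset$. Let $X_c=V_c\setminus H_c$ and $X=\bigcup_cX_c$, and define

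$$L=\sum_{c\text{ not placed}}W_c,\qquad M=\sum_{c\text{ placed}}w(X_c).$$

Then $w(X)=L+M$, and Lemma 1 gives

$$L+2M\le2\cdot\mathrm{opt}(w).\tag{1}$$

### 4.1 Blocks and Capacities

We partition $V$ into *blocks*. Each nonempty $H_c$ is a block with center $r_c$. Every remaining vertex forms a *blank* block and is its center. From now on, "center" means the center of a block. The *spine* of a block is the path from its top to its center, endpoints included.

For a non-center $u$, let $u^+$ be the next vertex on the path from $u$ to the center of its block. If $u$ is off the spine, then $u^+$ is its parent. If $u$ is on the spine, then $u^+$ is one of its children.

Let $D(u)$ be the set of vertices in the block of $u$ whose path to the center contains $u$. Any two of these sets are nested or disjoint. The *capacity* of $u$ is

$$\kappa(u)=\begin{cases}w_c(D(u))&u\in H_c\setminus\{r_c\},\\ w_c(H_c)-m_c&u=r_c\text{ and }c\text{ is placed},\\0&u\text{ forms a blank block}.\end{cases}$$

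### 4.2 The Upward Flow

Each $x\in X$ supplies $w(x)$ units of flow. The flow moves toward the root and is absorbed as early as the capacities allow.

If $u$ is off the spine, let $\mathrm{next}(u)$ be its parent. If $u$ is on the spine, let $\mathrm{next}(u)$ be the parent of the top of its block. On the spine of the block containing the root, $\mathrm{next}(u)$ is undefined and outgoing flow is discarded.

We process the blocks by non-increasing depth of their tops, and the vertices of each block by non-increasing distance from its center. At $u$ we set

$$g(u)=w(\{u\}\cap X)+\sum_{v:\,\mathrm{next}(v)=u}f(v),$$

$$\alpha(u)=\min\big\{g(u),\ \kappa(u)-\alpha(D(u)\setminus\{u\})\big\},\qquad f(u)=g(u)-\alpha(u).$$

All values on the right are known when they are needed. Thus $u$ receives $g(u)\ge0$ units, absorbs $\alpha(u)$, and forwards $f(u)\ge0$. At a center, $\alpha(u)$ may be negative. This happens when the rest of the block has absorbed more than the capacity of the center, and the excess is then forwarded.

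We call $\Omega\subseteq V$ *closed* if $\mathrm{next}(u)$ is defined and lies in $\Omega$ for every $u\in\Omega$ with $f(u)>0$.

**Lemma 3.** *The upward flow has the following properties.*

1. *$\alpha(D(u))\le\kappa(u)$, with equality if $f(u)>0$.*
2. *If $\alpha(u)<0$, then $u$ is a center and $f(u)>0$.*
3. *$\alpha(V)\le w(X)$, and $\alpha(\Omega)\ge w(X\cap\Omega)$ for every closed set $\Omega$.*

*Proof.* Part 1 is immediate from the definition of $\alpha(u)$. If $u$ is not a center, then

$$\kappa(u)\ge\sum_{v:\,v^+=u}\kappa(v)\ge\alpha(D(u)\setminus\{u\}),$$

so $\alpha(u)\ge0$. Also, $\alpha(u)<0$ implies $f(u)>0$ because $g(u)\ge0$. This proves Part 2.

For any set $\Omega$, the sum $\alpha(\Omega)$ equals $w(X\cap\Omega)$, plus the flow entering $\Omega$, minus the flow that leaves $\Omega$ or is discarded from it. Nothing enters $V$, and nothing leaves or is discarded from a closed set. Part 3 follows. ■

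### 4.3 The Maximum Flow

The second flow uses the capacity that remains. We build a network with a source $\sigma$, a sink $\tau$, the vertices of $V$, and an extra node $\hat x$ for each $x\in X_c$ with $c$ placed. It has three kinds of arcs:

- An arc $\sigma\to\hat x$ of capacity $w(x)$.
- For $x\in X_c$, an arc $\hat x\to u$ of infinite capacity for each $u\notin H_c$ on the path from $x$ to $r_c$.
- For each $u\in V$, an arc $e_u$ of capacity $\kappa(u)-\alpha(D(u))$. It leads from $u$ to $u^+$, or to $\tau$ if $u$ is a center.

Compute a maximum flow, and choose it integral if $w$ is integral. Let $\beta(u)$ be the flow that enters $u$ directly from the nodes $\hat x$. Then $e_u$ carries $\beta(D(u))$ units. Let $P$ be the set of vertices of $V$ from which $\tau$ is reachable in the residual network.

**Definition 3.** *The* toll *of $u$ is $p(u)=\alpha(u)+\beta(u)$. A vertex $u$ is* tight *if $p(D(u))=\kappa(u)$, or equivalently, if $e_u$ is saturated.*

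The next observation follows from Lemma 3 and the capacities of the network.

**Observation 2.** *We have $p(D(u))\le\kappa(u)$ for all $u$, and $p(V)\le L+2M$. Every vertex with $f(u)>0$ is tight. Only tight centers can have negative tolls, and blank blocks have toll zero.*

**Lemma 4.** *The set $P$ has the following properties.*

1. *If $u\in P$, then $f(u)=0$ and the head of $e_u$ is in $P\cup\{\tau\}$.*
2. *If $u\notin P$ and the head of $e_u$ is in $P\cup\{\tau\}$, then $u$ is tight.*
3. *If $\hat x$ has an arc into $P$, then $\hat x$ sends $w(x)$ units, all of them directly to vertices of $P$.*

*Proof.* Note that $e_u$ is the only arc leaving $u$. A residual path from $u$ to $\tau$ begins either with $e_u$ or with the reverse of an arc that brings flow into $u$. In the first case the head of $e_u$ reaches $\tau$. In the second case $e_u$ carries flow, so its head reaches $u$ and hence $\tau$. In both cases $e_u$ has positive capacity, so $f(u)=0$ by Lemma 3(1). This proves Part 1.

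In Part 2, an unsaturated arc $e_u$ would put $u$ in $P$.

In Part 3, the node $\hat x$ reaches $\tau$, so the maximum flow saturates $\sigma\to\hat x$. Every vertex that receives flow from $\hat x$ has a residual arc back to $\hat x$, and is therefore in $P$. ■

## 5 Weight Reduction Algorithm

In this section we turn the tolls into weights. We first keep enough weight in each set $D(u)$ to back its tolls. We then at most double the weight of each color, so that giving up its center is expensive as well.

For a placed color let $\mu_c=w(X_c)+p(H_c)$. Observation 2, applied at $r_c$, gives

$$\mu_c\le W_c-m_c,\qquad\text{with equality if }r_c\text{ is tight}.\tag{2}$$

**Lemma 5.** *For each placed color $c$ there are weights $0\le w'\le w$ on $V_c$, integral if $w$ is integral, such that:*

1. *$w'=w$ on $X_c$. If $r_c$ is tight, then $w'=w$ on all of $V_c$.*
2. *$w'_c(D(u))\ge p(D(u))$ for every $u\in H_c\setminus\{r_c\}$.*
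3. *$w'_c(S)\le w'(V_c)-\mu_c$ for every subtree $S$ that misses $r_c$.*
4. *$w'(V_c)\le2\mu_c$.*

*Proof.* If $2\mu_c\ge W_c$, take $w'=w$. Parts 1 and 4 are clear, and Part 2 follows from Observation 2. Part 3 holds because $w_c(S)\le m_c\le W_c-\mu_c$.

Now assume that $2\mu_c<W_c$. By (2) and $m_c\le W_c/2$, the center is not tight. Hence all tolls in $H_c$ are non-negative.

Start with $w'=w$ on $X_c$ and $w'=0$ on $V_c\cap H_c$. Scan $H_c$ by non-increasing distance from $r_c$. At $u$, distribute $p(u)$ additional units of weight among the vertices of $V_c\cap D(u)$, keeping $w'\le w$. Just before this step these vertices carry exactly $p(D(u)\setminus\{u\})$ units, and $p(D(u))\le\kappa(u)\le w_c(D(u))$, so there is room. After the scan Parts 1 and 2 hold, and $w'(V_c)=\mu_c$.

Next, make one pass over $V_c$ and raise each weight as far as the following constraints allow: $w'\le w$, the total is at most $2\mu_c$, and $w'_c(B)\le\mu_c$ for every branch $B$.

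Suppose that the final total is below $2\mu_c$. Then at most one branch has reached $\mu_c$, and all vertices of $V_c$ outside such a branch have their original weight. If no branch has reached $\mu_c$, the total is $W_c>2\mu_c$. Otherwise it is at least $\mu_c+W_c/2>2\mu_c$. Both cases are contradictory, so $w'(V_c)=2\mu_c$. A subtree that misses $r_c$ is empty or lies in one branch, and Part 3 follows. ■

For a tight vertex $z\in H_c\setminus\{r_c\}$ we have $p(D(z))=w_c(D(z))$. Part 2 and $w'\le w$ then give

$$w'_c(D(z))=w_c(D(z))=p(D(z)).\tag{3}$$

The complete reduction is as follows.

---
**Algorithm 1: CR-Reduce**$(T,C,w)$

1. Find the centers and a centered packing $\mathcal H$ of minimum potential.
2. Compute $\alpha$ and $f$ by the upward flow.
3. Compute $\beta$ and $P$ by a maximum flow, and set $p=\alpha+\beta$.
4. For each placed color $c$, define $w'$ on $V_c$ by Lemma 5.
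5. Set $w'=w$ on all other vertices and return $w'$.

---

We begin with the running time. Line 1 takes $O(n\log n)$ time. Lines 2, 4, and 5 take linear time. For Line 4, we keep a list of the vertices in $V_c\cap D(u)$ that still have room, and concatenate lists as we move toward the center. The network in Line 3 has $O(n)$ nodes, so $O(n^3)$ operations suffice [11].

For polynomially bounded integer weights we use a sparser network. For each vertical path of $T$ with $2^j$ vertices, $j\ge1$, add a node with infinite arcs to its two halves. A one-vertex path is represented by the vertex itself. The out-neighbors of $\hat x$ form a path of $T$, whose end can be found by binary search. This path splits into $O(\log n)$ represented paths, and we join $\hat x$ to their nodes instead.

The new network has $O(n\log n)$ arcs and admits the same vectors $\beta$. It also gives the same set $P$, since in both networks $u\in P$ exactly when adding an arc $\sigma\to u$ of positive capacity would increase the maximum flow. Infinite capacities can be replaced by $w(V)+1$. A maximum flow in a network with $m$ arcs and polynomially bounded integer capacities can be found deterministically in $m^{1+o(1)}$ time [7]. The total time is therefore $n^{1+o(1)}$.

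We now bound the new weights and locate the vertices whose weight has dropped.

**Lemma 6.** $w'(V)\le6\cdot\mathrm{opt}(w)$.

*Proof.* By Lemma 5(4), Observation 2, and (1),

$$w'(V)\le L+2\sum_{c\text{ placed}}\mu_c=L+2M+2p(V)\le3(L+2M)\le6\cdot\mathrm{opt}(w).\qquad\blacksquare$$

**Lemma 7.** *If $v\in V_c$ and $w'(v)<w(v)$, then $v\in P\cap H_c$.*

*Proof.* The color $c$ is placed. By Lemma 5(1), $v\in H_c$ and $r_c$ is not tight. Suppose that $v\notin P$, and let $z$ be the last vertex outside $P$ on the path from $v$ to $r_c$. By Lemma 4(2), $z$ is tight, so $z\ne r_c$. Since $v\in D(z)$, equation (3) gives $w'(v)=w(v)$, a contradiction. ■

## 6 Lifting a Solution

In this section we convert an arbitrary packing $\mathcal S=(S_c)$ into a packing whose cover avoids all vertices of reduced weight, without increasing the cost under $w'$. We choose a region $R$, restore the reference solution on it, and cut back the subtrees that enter it. We then show that the loss from cutting is at most a certain sum of tolls, and that the gain from restoring is at least the same sum.

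### 6.1 The Restored Region

Give each nonempty $S_c$ a *base* $b_c$. If $S_c$ meets $H_c$, the base is any vertex of $S_c\cap H_c$. Otherwise it is the top of $S_c$.

A vertex is *invaded* if it lies in $S_c\setminus H_c$ for some $c$. A non-root vertex $v$ *hangs* if, for some $c$, both $v$ and its parent lie in $S_c\setminus H_c$ and $b_c\notin T(v)$. Thus taking the parent away from $S_c$ separates $v$ from the base.

**Definition 4.** *The* restored region *$R$ is the smallest set that obeys the following rules.*

1. *$P\subseteq R$.*
2. *Let $v$ be off the spine, with its parent in $R$. If $v$ hangs or is not tight, then $v\in R$.*
3. *If the top of a block hangs and its parent is in $R$, then the whole spine of that block is in $R$.*

Note that every vertex added by Rule 2 or Rule 3 has its parent in $R$.

**Lemma 8.** *The restored region has the following properties.*

1. *If $u\in R$ is not a center, then $u^+\in R$.*
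2. *If $v$ hangs and its parent is in $R$, then $v\in R$.*
3. *If $z\notin R$ is not a center and $z^+\in R$, then $z$ is tight.*
4. *If $u\in R$ and $f(u)>0$, then $\mathrm{next}(u)$ is defined and is an invaded vertex of $R$.*

*Proof.* Part 1 holds for $u\in P$ by Lemma 4(1), and it is clear for vertices added by the other two rules.

For Part 2, use Rule 2 if $v$ is off the spine, and Rule 3 if $v$ is the top of a block. Any other spine vertex $v$ equals $u^+$, where $u$ is its parent, so Part 1 applies.

In Part 3, if $z$ is off the spine, then $z^+$ is its parent and the claim follows from Rule 2. If $z$ is on the spine, then so is $z^+$. Rule 3 was not applied to this spine, because $z\notin R$. Hence $z^+\in P$, and Lemma 4(2) applies.

In Part 4, the vertex $u$ is tight by Observation 2, and $u\notin P$ by Lemma 4(1). If $u$ is off the spine, it was therefore added by Rule 2 as a hanging vertex. Otherwise it was added by Rule 3. In both cases $\mathrm{next}(u)$ is in $R$ and is the parent of a hanging vertex, so it is invaded. ■

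Let $R_c=R\cap H_c$. By Lemma 8(1), this is a subtree, and it contains $r_c$ if it is nonempty.

Let $S_c^-$ be the set of vertices of $S_c$ whose path to $b_c$, endpoints included, avoids $R\setminus H_c$. This is a subtree that contains $S_c\cap H_c$. Define

$$S'_c=\begin{cases}S_c^-&R_c=\emptyset,\\ S_c^-\cup R_c&R_c\ne\emptyset\text{ and }r_c\in S_c,\\ R_c&R_c\neq\emptyset\text{ and }r_c\notin S_c.\end{cases}$$

In the middle case both parts contain $r_c$, so every $S'_c$ is a subtree. For $c\ne d$ the set $S_c^-$ avoids $R_d$, because $R_d\subseteq R\setminus H_c$. Hence $\mathcal S'=(S'_c)$ is a packing. It can be computed in linear time, since $R$ is determined by one pass from the root.

### 6.2 Loss and Gain

Let $\Omega$ consist of the vertices of $R$ that are invaded or have a negative toll. By Lemma 8(4), $\Omega$ is closed. Let

$$\Lambda=\bigcup_c\big(V_c\cap(S_c\setminus S_c^-)\big)$$

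be the set of vertices that lose their original color when the subtrees are cut back. Since $S_c\cap H_c\subseteq S_c^-$, we have $\Lambda\subseteq X$.

**Lemma 9.** $w(\Lambda)\le p(\Omega)$.

*Proof.* Lemma 3(3) gives $w(\Lambda\cap\Omega)\le\alpha(\Omega)$. We show that $w(\Lambda\setminus\Omega)\le\beta(\Omega)$.

Let $x\in\Lambda\setminus\Omega$ have color $c$. It is invaded, so $x\notin R$. The path from $x$ to $b_c$ lies in $S_c$ and meets $R\setminus H_c$. Let $v$ be its first vertex in $R\setminus H_c$, and let $z$ be the preceding vertex. If $z$ were in $H_c$, then $b_c$ and the entire path from $z$ to $b_c$ would be in $H_c$, contrary to the choice of $v$. Hence $z\notin H_c$, and so $z\notin R$.

If $z$ were a child of $v$, it would hang, contradicting Lemma 8(2). Thus $z$ is the parent of $v$. This has two consequences. First, $v$ is in $R$ and its parent is not, so $v\in P$. Second, the path from $x$ to $b_c$ takes a downward step, so $b_c$ is not the top of $S_c$. Therefore $c$ is placed and $b_c\in H_c$.

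The paths from $x$ to $b_c$ and from $x$ to $r_c$ agree outside $H_c$. It follows that all out-neighbors of $\hat x$ lie in $S_c\setminus H_c$, and that one of them is $v\in P$. By Lemma 4(3), the node $\hat x$ sends $w(x)$ units directly to invaded vertices of $P$. These vertices belong to $\Omega$. Summing over $x$ proves the claim. ■

**Lemma 10.** *For every color $c$, we have $w'_c(S'_c)\ge w'_c(S_c^-)+p(\Omega\cap H_c)$.*

*Proof.* The claim is trivial if $R_c=\emptyset$, so assume that $r_c\in R_c$. By Parts 1 and 3 of Lemma 8, the set $H_c\setminus R_c$ is a disjoint union of sets $D(z)$, where each $z$ is a tight non-center. By (3), the functions $w'_c$ and $p$ have the same sum on each of them. For $u\in R_c$, each of these sets is contained in $D(u)$ or disjoint from it. Hence

$$w'_c(D(u)\setminus R)=p(D(u)\setminus R)\qquad\text{for every }u\in R_c.\tag{4}$$

Suppose first that $r_c\notin S_c$. Lemma 5(1) and equation (4) with $u=r_c$ give

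$$w'_c(R_c)=w'(V_c)-w(X_c)-p(H_c\setminus R_c)=w'(V_c)-\mu_c+p(R_c).$$

By Lemma 5(3), $w'(V_c)-\mu_c\ge w'_c(S_c^-)$. Also $p(R_c)\ge p(\Omega\cap H_c)$, since the tolls on $R\setminus\Omega$ are non-negative. As $S'_c=R_c$, the claim follows.

Now suppose that $r_c\in S_c$, so that $r_c$ is not invaded. Let $D(u_1),\dots,D(u_q)$ be the maximal sets of the form $D(u)$ with $u$ an invaded vertex of $R_c$. They are pairwise disjoint. Each $u_i$ belongs to the subtree of another color and separates $D(u_i)$ from $r_c$. Therefore $S_c$ avoids $D(u_i)$.

Put $N=R\cap\bigcup_iD(u_i)$. Then $N\subseteq S'_c\setminus S_c^-$, and Lemma 5(2) together with (4) gives $w'_c(N)\ge p(N)$. The set $N$ contains all invaded vertices of $R_c$, and its tolls are non-negative because $r_c\notin N$. The only other possible member of $\Omega\cap H_c$ is $r_c$, and in that event its toll is negative. Hence $p(N)\ge p(\Omega\cap H_c)$. ■

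We can now prove the main theorem.

**Theorem 1.** *Let $(T,C)$ be a partially or totally colored tree with non-negative weights $w$. Algorithm* **CR-Reduce** *returns weights $0\le w'\le w$, integral if $w$ is integral, such that:*

1. *$w'(V)\le6\cdot\mathrm{opt}(w)$.*
2. *Every packing $\mathcal S$ can be converted, in $O(n)$ additional time, into a packing $\mathcal S'$ with $\mathrm{cost}_w(\mathcal S')\le\mathrm{cost}_{w'}(\mathcal S)$.*
3. *$\mathrm{opt}(w')=\mathrm{opt}(w)$.*

*The algorithm uses $O(n^3)$ arithmetic operations. If the weights are integers bounded by a polynomial in $n$, it runs in $n^{1+o(1)}$ time.*

*Proof.* Part 1, integrality, and the running time were established in Section 5. Blank blocks have toll zero, so summing Lemma 10 over the colors and applying Lemma 9 gives

$$\sum_cw'_c(S'_c)\ \ge\ \sum_cw'_c(S_c)-w(\Lambda)+p(\Omega)\ \ge\ \sum_cw'_c(S_c).$$

Thus $\mathrm{cost}_{w'}(\mathcal S')\le\mathrm{cost}_{w'}(\mathcal S)$. By Lemma 7, a vertex of color $c$ whose weight was reduced lies in $P\cap H_c\subseteq R_c\subseteq S'_c$. Hence $w$ and $w'$ agree on the cover of $\mathcal S'$, which proves Part 2.

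Part 2 implies that $\mathrm{opt}(w)\le\mathrm{opt}(w')$. The reverse inequality holds because $w'\le w$. ■

In particular, for every $\rho\ge1$, a $\rho$-approximate solution for $w'$ yields a $\rho$-approximate solution for $w$.

## 7 Linear Kernel and Further Consequences

In this section we apply Theorem 1, first to the decision problem with budget $k$ and then to the structure of optimal solutions.

**Theorem 2.** *Given a colored tree with non-negative integer weights and an integer $k$, one can in polynomial time either decide whether $\mathrm{opt}(w)\le k$, or produce a partially colored tree with the same optimum, integer weights of total at most $6k$, and at most $12k$ vertices.*

*If only leaves are colored in the input, the same is true of the output. If the input is totally colored with unit weights, one can instead obtain a totally colored tree with unit weights, the same optimum, and at most $12k$ vertices. For polynomially bounded weights the running time is $n^{1+o(1)}$.*

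*Proof.* Compute $w'$ and let $U$ be its support. If $U=\emptyset$, the optimum is zero. If $w'(V)>6k$, the optimum exceeds $k$. Otherwise $|U|\le6k$, and we return $T|U$ with the weights $w'$, leaving the vertices outside $U$ uncolored. Theorem 1 and Observation 1 show that the optimum is unchanged. A leaf of $T$ that belongs to $U$ remains a leaf.

For a total coloring with unit weights, give every vertex of $T|U$ its original color and weight one. Extended by zero to $V$, this weight function lies between $w'$ and $w$, so it has the same optimum. Observation 1 applies to the vertex set of $T|U$. ■

The kernel can be written in $O(k\log k)$ bits. By contrast, vertex cover has no kernel of $O(k^{2-\varepsilon})$ bits, for any $\varepsilon>0$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ [9]. Running the exact algorithm of [4] on the reduced tree solves a unit weight instance with optimum $k$ in $n^{1+o(1)}+O(k^22^k)$ time.

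The next two corollaries answer the questions raised in the introduction.

**Corollary 1.** *Let a tree have unit weights on its colored vertices and recoloring distance $k$. One can find in polynomial time at most $6k$ colored vertices such that the distance is still $k$ after all other vertices are uncolored.*

*Proof.* The function $w'$ takes the values 0 and 1. Take its support. ■

**Corollary 2.** *For any colored tree with non-negative weights, one can find in polynomial time a set of weight at most $6\cdot\mathrm{opt}(w)$ that contains the cover of every optimal packing.*

*Proof.* If $Y$ is such a cover, then $w'(Y)\ge\mathrm{opt}(w')=w(Y)$. Hence $Y$ is contained in $\{v:w'(v)=w(v)\}$, a set of weight at most $w'(V)$. ■

Finally, let $Q$ be the convex hull of the incidence vectors of the covers of a colored tree, plus the non-negative orthant. It has one coordinate for each colored vertex.

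**Corollary 3.** *If $a\cdot x\ge b$ defines a facet of $Q$ and $b>0$, then $\sum_va(v)\le6b$.*

*Proof.* We have $a\ge0$ and $b=\mathrm{opt}(a)$. Let $a'$ be given by Theorem 1. The inequalities $a'\cdot x\ge b$ and $(a-a')\cdot x\ge0$ are valid for $Q$, and their sum is $a\cdot x\ge b$. Thus $a'\cdot x=b$ on the facet. Since $Q$ is full-dimensional and $b\neq0$, this forces $a'=a$. ■

In the language of the local ratio technique, every solution is 6-approximate with respect to the weight function of any such facet.

## 8 Lower Bounds

In this section we examine how far the results can be improved. All weights in the examples are unit weights on the colored vertices. We use the following fact from the proof of Corollary 2: if $0\le w'\le w$ and $\mathrm{opt}(w')=\mathrm{opt}(w)$, then $w'=w$ on every optimal cover.

**Observation 3.** *The constant 6 in Theorem 1 and in Corollaries 1 and 2 cannot be replaced by a constant smaller than 4.*

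*Proof.* Take two adjacent uncolored vertices, and attach a red leaf and a blue leaf to each. The recoloring distance is one, and each of the four leaves is an optimal cover by itself. Join $k$ copies of this tree, with disjoint pairs of colors, into one tree by edges between uncolored vertices. The optimum is $k$, and each of the $4k$ leaves belongs to an optimal cover. ■

**Observation 4.** *On graphs of treewidth two, the least total weight of a function $0\le w'\le w$ with $\mathrm{opt}(w')=\mathrm{opt}(w)$ is not bounded by any function of $\mathrm{opt}(w)$.*

*Proof.* In $K_{2,m}$, give the two vertices of the small side one color, and give the other $m$ vertices distinct new colors. This coloring is not convex, and it can be made convex by suitably recoloring any single vertex. Hence the optimum is one, while $w'=w$ has total weight $m+2$. ■

Observation 4 concerns weight reduction only, and does not exclude kernels of other kinds on such graphs.

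On trees, the linear order of Theorem 2 is optimal for kernels of any kind, unless P = NP. Indeed, a unit weight instance with $k\ge n$ is trivial. A kernel with $o(k)$ vertices could therefore be applied repeatedly until the instance had constant size, and this would solve an NP-hard problem [13] in polynomial time.
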